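# Time-Variant Transfer from Unsolved Source Tasks: Minimax Regret for Known Task Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer methods that estimate a time-variant task distribution usually start from source tasks that have already been solved. We study the lifelong problem in which the agent spends $m$ steps in each task, chooses among $A$ actions, and keeps only its own trajectory. The family of tasks is known, with finitely many observations and returns in $[0,1]$, and is otherwise arbitrary. We determine, up to logarithmic factors and in the worst case over families, the minimax regret against the Bayes-optimal learner that knows the current task distribution.

Let $b=m\log_2A$. For densities on $[0,1]^d$ that are $\alpha$-smooth in the parameter and in time, with $\alpha\ge1$ known, the regret per task over $n$ tasks is
$$\min\{(b/n)^{\alpha/(2\alpha+d+1)},\ n^{-\alpha/(2\alpha+2d+1)}\}.$$
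With solved sources the rate is the same with $b=1$. No identifiability condition is needed, and the number of states does not enter. The guarantees are statistical, and our algorithm is not computationally efficient.

## 1 Introduction

Reinforcement learning (RL) needs a great deal of experience, and transfer learning reduces this cost by reusing earlier tasks. When the tasks are random, their distribution is a natural object to transfer, since it determines the best way to explore a new task [19, 22, 24].

In a system that operates for a long time, this distribution changes. Canonaco, Soprani, Roveri and Restelli [6] build a time-variant prior by kernel density estimation from the solutions of past tasks, and suggest lifelong learning as a next step. That step raises a new difficulty. A lifelong agent is not handed solutions: it leaves each task with a single trajectory, which need not identify the task. What the trajectory reveals depends on the agent's policy, and hence on the prior being learned. Some aspects of the distribution may be invisible to every policy.

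We ask how much is lost when the source tasks are never solved. For a known task family, the worst-case regret per task is as follows, up to logarithmic factors (Theorem 4.2).

| Task distribution | Solved sources | Unsolved sources |
|---|---|---|
| Fixed mixture of $K$ tasks | $\min\{1,\sqrt{K/n}\}$ | $\min\{1,\sqrt{K\min(b,K)/n}\}$ |
| Time-variant $\alpha$-smooth density, $\alpha\ge1$ | $n^{-\frac{\alpha}{2\alpha+d+1}}$ | $\min\{(b/n)^{\frac{\alpha}{2\alpha+d+1}},n^{-\frac{\alpha}{2\alpha+2d+1}}\}$ |

In this minimax sense, $b$ unsolved tasks are worth at least one solved task. The exchange rate is tight when $b\le K$ in the first row, and for large $n$ in the second.

Both upper bounds for unsolved sources follow from one regret bound, valid for any finite-dimensional linear model of the drift (Theorem 4.1). Two obstacles have to be removed.

1. There are too many history-dependent policies for a union bound. We estimate the probability of each trajectory separately, so that the factor $A^m$ enters only through its logarithm.
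2. Least squares can amplify the approximation error of a $K$-dimensional model by $\sqrt K$, which would spoil the nonparametric rate. We give an estimator for which the amplification is logarithmic.

## 2 Preliminaries

We first describe a single task, and then the lifelong problem.

### 2.1 Reinforcement Learning Background

Tasks are indexed by $\theta$ in a probability space $(\Theta,\nu)$, where $\nu$ is a reference prior. An interaction with a task is a trajectory $\tau=(o_0,a_1,o_1,\dots,a_m,o_m)$, with return $G(\tau)\in[0,1]$. There are $A\ge2$ actions. The observation set is finite, and its size appears in no bound. A task may consist of several episodes of a Markov decision process (MDP), and it may be partially observable.

A policy maps histories to actions, so it is a complete within-task learning algorithm. Let $\Pi$ be the finite set of deterministic policies. In task $\theta$, a policy $\pi$ produces $\tau$ with probability $\pi(\tau)\mathcal L_\theta(\tau)$. Here $\pi(\tau)$ is the product of the action probabilities and $\mathcal L_\theta(\tau)$ is the product of the observation probabilities. The agent knows $G$, $\nu$ and the measurable family $(\mathcal L_\theta)$.

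Write $P^\pi$ and $E^\pi$ for probability and expectation over $\tau$ when $\theta\sim\nu$. If $\pi_0$ chooses actions uniformly, then
$$P^\pi(\tau)\le A^mP^{\pi_0}(\tau)\quad\text{for all }\pi,\tau.\tag{1}$$
We ignore trajectories with $P^{\pi_0}(\tau)=0$. The posterior mean of $f\in L^2(\nu)$ is
$$Sf(\tau)=\frac{\int f(\theta)\mathcal L_\theta(\tau)\,d\nu}{\int\mathcal L_\theta(\tau)\,d\nu}.$$
It does not depend on the policy, and Jensen's inequality gives
$$E^\pi[(Sf)^2]\le\|f\|_\nu^2.\tag{2}$$

### 2.2 Lifelong Transfer

For $i=1,\dots,n$, with $n\ge2$, the agent chooses a policy $\pi_i$ using its past trajectories. A task $\theta_i$ is drawn with density $p_i$ with respect to $\nu$, and the agent observes only the resulting trajectory $\tau_i$. We speak of *solved sources* if $\theta_i$ is also revealed afterwards, which is at least as informative as any solution of the task.

Put $y_i=Sp_i$. Under $p_i$ and $\pi$, a trajectory has probability $y_i(\tau)P^\pi(\tau)$. The expected return is therefore $J_i(\pi)=E^\pi[Gy_i]$, and we define
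$$\mathrm{Reg}_n=\sum_{i=1}^n\Big(\max_{\pi\in\Pi}J_i(\pi)-J_i(\pi_i)\Big).$$
The comparator is the Bayes-optimal learner for the true current prior.

## 3 Time-Variant Estimation from Unsolved Tasks

We make two assumptions.

**Assumption 3.1 (Task independence).** The path $p=(p_1,\dots,p_n)$ is fixed in advance, and the tasks are drawn independently.

**Assumption 3.2 (Bounded densities).** We have $p_i\le B$ for a known $B\ge2$.

Let $\mathcal H$ be the Hilbert space of paths $f=(f_1,\dots,f_n)$ in $L^2(\nu)$, with norm
$$\|f\|^2=2\|f_1\|_\nu^2+2n\sum_{i<n}\|f_{i+1}-f_i\|_\nu^2.$$
Cauchy–Schwarz gives $\|f_i\|_\nu\le\|f\|$ for every $i$. Also $\|p\|\le2nB$.

The agent describes the temporal structure by a $K$-dimensional subspace $\mathcal V\subset\mathcal H$. Let $V:\mathbb R^K\to\mathcal H$ be an isometry onto it. The approximation error is $\varepsilon=\operatorname{dist}(p,\mathcal V)$, and the agent need not know it. Define $\phi_i(\tau)\in\mathcal H$ by $\langle\phi_i(\tau),f\rangle=Sf_i(\tau)$.

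Consider a set $\mathcal D$ of past tasks. Each $s\in\mathcal D$ comes with its policy $\pi_s$, its trajectory $\tau_s$, and a function $U_s(\tau)\in[1,B]$. We call $U_s$ an *envelope*, because it is meant to bound $y_s$. Set
$$\xi_s=\frac{\phi_s(\tau_s)}{U_s(\tau_s)},\qquad W=\sum_{s\in\mathcal D}E^{\pi_s}\Big[\frac{\phi_s\otimes\phi_s}{U_s}\Big].$$
By (2), $0\preceq W\preceq nI$. For fixed indices, policies and envelopes, $\mathbb E\sum_s\xi_s=Wp$. Adding up posteriors thus gives a distorted image of $p$, which must be inverted.

We invert it separately at each spectral scale of $W$. Let $L=\lceil\log_2n\rceil+1$ and $\lambda=(2nB)^{-2}$. Put $\rho_0=0$ and $\rho_\ell=2^{\ell-L}$ for $1\le\ell\le L$. For $0\le\ell\le L$ define
$$R_\ell=(I+\rho_\ell W)^{-1},\qquad D_\ell=R_\ell-R_{\ell+1},\qquad H_\ell=\lambda I+V^*WR_\ell V,$$
with $R_{L+1}=0$. Then $\sum_\ell D_\ell=I$. Our approximate inverse is
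$$T=\sum_{\ell=0}^LD_\ell VH_\ell^{-1}V^*R_\ell.\tag{3}$$
For the current task $i$, put
$$g(\tau)=T^*\phi_i(\tau),\qquad z_\ell(\tau)=\big|H_\ell^{-1/2}V^*R_\ell\phi_i(\tau)\big|,\qquad\sigma(\tau)=2\sum_{\ell=0}^Lz_\ell(\tau).$$

**Theorem 3.3 (Stability of the estimator).** Suppose Assumption 3.2 holds and $\varepsilon\le1$.

1. For every $\tau$, $\|W^{1/2}g(\tau)\|\le\sigma(\tau)$.
2. There is $e\in\mathcal H$, determined by $W$ and $p$, such that $\|e\|\le(L+1)\varepsilon$ and, for every $\tau$,
$$|\langle g(\tau),Wp\rangle-y_i(\tau)|\le2\sigma(\tau)+|Se_i(\tau)|.$$
3. The potential $\Psi=\sum_\ell\log\det(H_\ell/\lambda)$ lies in $[0,\Gamma]$, where $\Gamma=(L+1)K\log(1+n/\lambda)$. Adding task $i$ to $\mathcal D$, with policy $\pi$ and envelope $U$, increases $\Psi$ by at least
$$\log\Big(1+\frac{(E^\pi\sigma)^2}{8(L+1)E^\pi U}\Big).$$

The proof is in Appendix A. The main point is part 2. By (2), $E^\pi|Se_i|\le(L+1)\varepsilon$ for every policy, including those never played, with no factor depending on $K$.

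The variables $\langle g,\xi_s\rangle$ may be heavy-tailed, so we truncate them. Let $[x]_c$ be the projection of $x$ onto $[-c,c]$, and put $\Lambda=\log(nB)$. Our estimate of $y_i(\tau)$ and its width are
$$\hat y(\tau)=\operatorname{proj}_{[0,B]}\sum_{s\in\mathcal D}\big[\langle g(\tau),\xi_s\rangle\big]_{\sigma(\tau)/\sqrt\iota},\qquad w(\tau)=8\sqrt\iota\,\sigma(\tau).\tag{4}$$
The parameter $\iota$ is chosen as follows.

- If $b\le K$, take $\iota=m\log A+8\Lambda$.
- If $b>K$, take $\iota=K(L+1)\log(6n^2B)+8\Lambda$, and round $g$ before using it in (4). To round, fix a $(2n^2B)^{-1}$-net $\mathcal N$ of the unit ball of the seminorm $\|W^{1/2}\cdot\|$ on the range of $T^*$. This range has dimension at most $K(L+1)$, so we can take $|\mathcal N|\le(6n^2B)^{K(L+1)}$. Replace $g$ by $\sigma g'$, where $g'\in\mathcal N$ is nearest to $g/\sigma$. If $\sigma=0$, then $g=0$ and no rounding is needed.

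In both cases $\iota\le C\min(b,K)\Lambda^2$ for a universal constant $C$.

## 4 Finite Sample Analysis

Algorithm 1 combines (4) with the level structure of Auer [2]. A task is assigned to the first level at which some plausible policy cannot yet be evaluated accurately. Ties are broken by a fixed order on $\Pi$.

> **Algorithm 1: Transfer from Unsolved Tasks**
>
> Let $\bar j=\lceil\log_2(nB)\rceil$. For $0\le j\le\bar j$, set $u_j=2^{-j}B$ and $\mathcal D_j=\emptyset$.
>
> For each task $i$, set $\Pi_0=\Pi$ and $U^{(0)}\equiv B$. Then, for $j=0,\dots,\bar j$:
>
> 1. Compute $\hat y$ and $w$ from $\mathcal D_j$.
> 2. If $E^\pi w>u_j$ for some $\pi\in\Pi_j$, play $\pi$, add the task to $\mathcal D_j$ with envelope $U^{(j)}$, and move to the next task.
> 3. Otherwise put $\hat J(\pi)=E^\pi[G\hat y]$ and $\Pi_{j+1}=\{\pi\in\Pi_j:\hat J(\pi)\ge\max_{\Pi_j}\hat J-2u_j\}$.
> 4. Put $U^{(j+1)}\equiv B$ (*constant version*) or $U^{(j+1)}=\min\{B,1+\hat y+w\}$ (*adaptive version*).
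>
> If no level takes the task, play any policy in $\Pi_{\bar j+1}$.

**Theorem 4.1 (Bound on the regret).** Under Assumptions 3.1 and 3.2, there is a universal constant $C$ such that the following hold for every task family of Section 2.1.

(a) The constant version satisfies
$$\mathbb E\,\mathrm{Reg}_n\le C\Lambda^3\Big(\sqrt{BnK\min(b,K)}+n\varepsilon\Big).$$

(b) If $p\in\mathcal V$, the adaptive version satisfies
$$\mathbb E\,\mathrm{Reg}_n\le C\Lambda^3\sqrt{nK\min(b,K)}.$$

The proof is in Appendix B. As an example, suppose that the probabilities of $K_0\ge2$ tasks are unknown linear combinations of $k_0$ known functions of time, such as polynomials or sinusoids. Part (b) applies with $\nu$ uniform, $B=K_0$ and $K\le K_0k_0$, however unbalanced the probabilities are.

To state optimality, fix $n,m,A$ and a class of paths. Define its *minimax regret* as
$$\sup_{\text{task families}}\ \inf_{\text{agents}}\ \sup_p\ \mathbb E\,\mathrm{Reg}_n,$$
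where the agent knows the family and the class. Call a function *$\alpha$-smooth* if its derivatives of order at most $k=\lceil\alpha\rceil-1$ are bounded by $B$, and those of order $k$ are $(\alpha-k)$-Hölder with constant $B$.

**Theorem 4.2 (Minimax regret).** Let $n\ge16$, $m\ge1$, $A\ge2$ and $b=m\log_2A$.

(a) For time-invariant distributions on $K\ge2$ tasks, the minimax regret lies between $cF$ and $CF\log^3(nK)$, where $c,C>0$ are universal and
$$F=\min\{n,\sqrt{nK\min(b,K)}\}.$$

(b) Let $\Theta=[0,1]^d$ with Lebesgue measure, $\alpha\ge1$ and $B\ge2$. Consider densities $p_i=p(\cdot,i/n)$ with $p$ $\alpha$-smooth on $[0,1]^{d+1}$. The minimax regret lies between $cF$ and $CF\log^3n$, where $c,C>0$ depend only on $\alpha,d,B$ and
$$F=n\min\big\{(b/n)^{\frac\alpha{2\alpha+d+1}},\ n^{-\frac\alpha{2\alpha+2d+1}}\big\}.$$

(c) With solved sources, both statements hold with $b$ replaced by $1$ and without the logarithmic factors.

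The proof is in Appendix C. The lower bounds use deterministic MDPs. Two bounded derivatives, as assumed in [6], correspond to $\alpha=2$ and give regret per task $\tilde O((b/n)^{2/(d+5)})$.

A Bayesian guarantee is available for a much simpler agent. Place a hyperprior on the whole path $p$. Before task $i$, draw $p'$ from its posterior and play a Bayes-optimal policy for $p'_i$.

**Theorem 4.3 (Posterior sampling).** Let $p$ be drawn from a known log-concave probability measure on a finite-dimensional convex set of bounded density paths. Let the tasks be independent given $p$. For every task family of Section 2.1, this agent satisfies
$$\mathbb E\,\mathrm{Reg}_n\le C(b+\log n)\sqrt{n\,I(p;\theta_1,\dots,\theta_n)}+C,$$
where $C$ is universal and the expectation includes the draw of $p$.

The proof is in Appendix D. The mutual information in the bound is the information that solved sources would provide. For finitely many tasks, the theorem covers any Gaussian process on their probabilities restricted to the simplex, provided that event has positive probability. This includes non-stationary covariances, whose use is suggested in [6].

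## 5 Related Works

Our question comes from [6], which extends variational transfer [24] with the density estimator of [10]. Those methods place a prior on value-function weights and are model-free. We assume a known family of task models and dispense with the source solutions. The closest result for the Bayes-optimal comparator is that of Rimon, Tamar and Adler [19], who apply kernel density estimation to fully observed tasks from a fixed distribution. Density estimation under drift from direct samples is studied in [17].

Learning a prior from interaction is studied in [3, 12, 22], mainly for stationary parametric priors. Non-stationary bandits and RL [18, 26] track one changing environment, whereas we track a distribution over hidden environments. Results for latent MDPs and partially observable problems often assume separation, or that hidden variables are revealed in hindsight [13, 15]. They also learn the component models, which is exponentially hard in general [13].

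Our problem with $p\in\mathcal V$ is a $K$-dimensional linear bandit whose arms are policies. General results [1, 8, 9] then give regret $\tilde O(K\sqrt n)$. Finite-arm bounds [2, 7] involve $\log|\Pi|$, which grows with the number of histories, and importance sampling from the uniform policy [11] pays a factor exponential in $m$. Under uniform misspecification of the arm values, a further $\sqrt K$ amplification of the error is unavoidable in general [14]. Theorem 3.3 avoids it by using that the error is small in $\mathcal H$.

Several ingredients are borrowed. The levels come from [2, 7], and their use with an unknown approximation error from [23]. Robust estimation in each direction follows [5], and weighting by variance bounds follows [27]. Each factor $H_\ell^{-1}V^*R_\ell$ is classical generalized least squares. We are not aware of earlier use of the combination (3). The lower bounds adapt Assouad's method [25] and the hypercube construction for linear bandits [16]. Theorem 4.3 builds on Russo and Van Roy [20, 21].

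## 6 Discussion and Conclusions

For a known task family, the smooth time-variant distributions of Theorem 4.2 can be exploited without solving or identifying any source task. The minimax cost is at most a factor $m\log_2A$ in the number of tasks, up to logarithms, and this factor cannot be improved in general.

The comparison is between worst cases. For a particular family, solved sources may help more. Algorithm 1 optimizes over history-dependent policies, and we make no claim about its running time. The smooth rates require $\alpha$ to be known. We leave open whether the factor $\sqrt B$ in Theorem 4.1(a) can be removed when $\varepsilon>0$.

## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[2] P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.

[3] S. Basu, B. Kveton, M. Zaheer, C. Szepesvári. No regrets for learning the prior in bandits. NeurIPS, 2021.

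[4] C. Borell. Convex measures on locally convex spaces. Arkiv för Matematik, 1974.

[5] R. Camilleri, J. Katz-Samuels, K. Jamieson. High-dimensional experimental design and kernel bandits. ICML, 2021.

[6] G. Canonaco, A. Soprani, M. Roveri, M. Restelli. Time-variant variational transfer for value functions. arXiv preprint, 2020.

[7] W. Chu, L. Li, L. Reyzin, R. Schapire. Contextual bandits with linear payoff functions. AISTATS, 2011.

[8] V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.

[9] D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv preprint, 2021.

[10] P. Hall, H.-G. Müller, P.-S. Wu. Real-time density and mode estimation with application to time-dynamic mode tracking. J. Comput. Graph. Statist., 2006.

[11] M. Kearns, Y. Mansour, A. Ng. Approximate planning in large POMDPs via reusable trajectories. NeurIPS, 1999.

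[12] B. Kveton et al. Meta-Thompson sampling. ICML, 2021.

[13] J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. RL for latent MDPs: regret guarantees and a lower bound. NeurIPS, 2021.

[14] T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.

[15] J. Lee, A. Agarwal, C. Dann, T. Zhang. Learning in POMDPs is sample-efficient with hindsight observability. ICML, 2023.

[16] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[17] A. Mazzetto, E. Upfal. Nonparametric density estimation under distribution drift. ICML, 2023.

[18] S. Min, D. Russo. An information-theoretic analysis of nonstationary bandit learning. ICML, 2023.

[19] Z. Rimon, A. Tamar, G. Adler. Meta reinforcement learning with finite training tasks: a density estimation approach. NeurIPS, 2022.

[20] D. Russo, B. Van Roy. Learning to optimize via posterior sampling. Math. Oper. Res., 2014.

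[21] D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.

[22] M. Simchowitz et al. Bayesian decision-making under misspecified priors with applications to meta-learning. NeurIPS, 2021.

[23] K. Takemura et al. A parameter-free algorithm for misspecified linear contextual bandits. AISTATS, 2021.

[24] A. Tirinzoni, R. Rodriguez Sanchez, M. Restelli. Transfer of value functions via variational methods. NeurIPS, 2018.

[25] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[26] C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. COLT, 2021.

[27] D. Zhou, Q. Gu, C. Szepesvári. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT, 2021.

## A Proof of Theorem 3.3

Write $\phi=\phi_i(\tau)$ and $W_\ell=WR_\ell$. Since $H_\ell\succeq V^*W_\ell V$,
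$$\|W_\ell^{1/2}VH_\ell^{-1/2}\|\le1.\tag{5}$$
For $\ell<L$ we have $H_\ell\succeq H_{\ell+1}$. Hence $|H_\ell^{-1/2}V^*D_\ell\phi|\le z_\ell+z_{\ell+1}$ for all $\ell\le L$, with $z_{L+1}=0$. Summing gives
$$\sum_\ell|H_\ell^{-1/2}V^*D_\ell\phi|\le\sigma.\tag{6}$$

**Part 1.** We have $g=\sum_\ell R_\ell VH_\ell^{-1}V^*D_\ell\phi$. Since $R_\ell WR_\ell\preceq W_\ell$, (5) gives $\|W^{1/2}R_\ell VH_\ell^{-1/2}\|\le1$. Now apply (6).

**Part 2.** Write $p=V\beta+r$ with $r\perp\mathcal V$. Then $\|r\|=\varepsilon$ and $\sqrt\lambda|\beta|\le1$. Put $Q_\ell=D_\ell VH_\ell^{-1}V^*W_\ell$, so that $TW=\sum_\ell Q_\ell$. Using $V^*W_\ell V=H_\ell-\lambda I$ and $\sum_\ell D_\ell=I$, we obtain
$$TWp-p=-\lambda\sum_\ell D_\ell VH_\ell^{-1}\beta+Q_Lr+e,\qquad e=\sum_{\ell<L}Q_\ell r-r.$$
Take the inner product with $\phi$. The left side becomes $\langle g,Wp\rangle-y_i(\tau)$.

The first term on the right contributes at most $\sqrt\lambda|\beta|\sigma\le\sigma$ in absolute value, by (6). Since $W_L\preceq I$, (5) gives $|H_L^{-1/2}V^*W_Lr|\le\varepsilon$, so the second contributes at most $z_L\varepsilon\le\sigma$. The third contributes $Se_i(\tau)$.

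It remains to show that $\|Q_\ell\|\le1$ for $\ell<L$. Let $\delta=\rho_{\ell+1}-\rho_\ell$. Then $D_\ell=\delta W_\ell R_{\ell+1}$ and $0\preceq D_\ell\preceq I$. All these operators are functions of $W$, so $D_\ell^2\preceq\delta W_\ell$.

We also have $W_\ell\preceq\delta^{-1}I$. For $\ell\ge1$ this holds because $\delta=\rho_\ell$. For $\ell=0$ it holds because $W\preceq nI$ and $\rho_1\le1/n$. By (5),
$$\|D_\ell VH_\ell^{-1/2}\|\le\delta^{1/2},\qquad\|H_\ell^{-1/2}V^*W_\ell\|\le\delta^{-1/2}.$$
Thus $\|Q_\ell\|\le1$, and $\|e\|\le(L+1)\varepsilon$.

**Part 3.** The range of $\Psi$ follows from $\lambda I\preceq H_\ell\preceq(\lambda+n)I$.

Define $M:\mathcal H\to L^2(P^\pi)$ by $Mf=Sf_i/\sqrt U$. It is a contraction by (2), and adding the task replaces $W$ by $W'=W+M^*M$. For $\ell\ge1$ we have $W_\ell=(I-R_\ell)/\rho_\ell$. The Woodbury identity gives
$$W'_\ell-W_\ell=R_\ell M^*(I+\rho_\ell MR_\ell M^*)^{-1}MR_\ell\succeq\tfrac12R_\ell M^*MR_\ell.$$
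The same formula holds directly for $\ell=0$.

For $X\succeq0$ we have $\det(I+X)\ge1+\operatorname{tr}X$. Hence $\log\det H_\ell$ increases by at least $\log(1+\frac12E^\pi[z_\ell^2/U])$, and $\Psi$ increases by at least
$$\log\Big(1+\tfrac12\sum_\ell E^\pi[z_\ell^2/U]\Big).$$
Finally, $\sigma^2\le4(L+1)\sum_\ell z_\ell^2$ and $(E^\pi\sigma)^2\le E^\pi[\sigma^2/U]\,E^\pi U$. ∎

## B Proof of Theorem 4.1

We may assume $\varepsilon\le1$, since $\mathrm{Reg}_n\le n$. We treat both versions together. In the adaptive version $\varepsilon=0$, so $e=0$.

**Step 1: Independence within a level.** For each triple $(j,i,\pi)$, draw in advance an independent trajectory from the law of $\pi$ under $p_i$. Reveal it if task $i$ is assigned to level $j$ and played with $\pi$. This does not change the law of the algorithm.

The width $w$ depends on $\mathcal D_j$ only through its indices, policies and envelopes. By induction on $j$, and then on $i$, the draws of the levels below $j$ determine:

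- which tasks reach level $j$, together with their sets $\Pi_j$ and envelopes;
- which of these tasks enter $\mathcal D_j$, and with which policies.

Conditionally on those draws, the objects $W,g,\sigma,e,\mathcal N$ of level $j$ are deterministic at every time. The trajectories of level $j$ are independent with their original laws.

**Step 2: Concentration.** Put $\eta=(nB)^{-4}$. When task $i$ reaches level $j$, define
$$F_{j,i}=\{\tau:|\hat y(\tau)-y_i(\tau)|>w(\tau)+|Se_i(\tau)|\}.$$
Call level $j$ *good* if $P^\pi(F_{j,i})\le\eta$ for all such $i$ and all $\pi$. Condition on the draws of the lower levels, and suppose that these levels are good.

For $s\in\mathcal D_j$, let $N_s=\{\tau:y_s(\tau)>U_s(\tau)\}$. This set is empty in the constant version and at level $0$. Otherwise it is contained in $F_{j-1,s}$. So $P^{\pi_s}(N_s)\le\eta$. Since $y_s\le B$, with probability at least $1-nB\eta$ no trajectory $\tau_s$ of this level lies in its set $N_s$.

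Fix $i$ and $\tau$, and let sums over $s$ run over $\mathcal D_j$ as it stands at time $i$. Let $g$ be the vector used in (4), rounded if necessary. In either case $\|W^{1/2}g\|\le\sigma$. Assume $\sigma>0$, since otherwise $g=0$ and Theorem 3.3(2) already gives $\tau\notin F_{j,i}$. Define
$$X_s=\langle g,\xi_s\rangle\mathbf 1\{\tau_s\notin N_s\},\qquad v_s^2=E^{\pi_s}[\langle g,\phi_s\rangle^2/U_s].$$
Then $\sum_sv_s^2\le\sigma^2$. Also $\mathbb EX_s^2\le v_s^2$, because $y_s\le U_s$ outside $N_s$.

Put $c=\sigma/\sqrt\iota$. The difference between $\sum_s[X_s]_c$ and $y_i(\tau)$ has five sources.

- The bias before rounding is at most $2\sigma+|Se_i(\tau)|$, by Theorem 3.3(2).
- Rounding changes the mean by at most $\sigma\|W^{1/2}p\|/(2n^2B)\le\sigma$.
- Removing the sets $N_s$ changes the mean by at most $B\sqrt\eta\sum_sv_s\le B\sqrt{n\eta}\,\sigma\le\sigma$, by Cauchy–Schwarz and $U_s\ge1$.
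- Truncation changes the mean by at most $\sum_s\mathbb EX_s^2/c\le\sigma\sqrt\iota$.
- By Bernstein's inequality, the deviation from the mean is at most $\sigma\sqrt{2\iota}+\frac43c\iota\le3\sigma\sqrt\iota$, except with probability $2e^{-\iota}$.

These bounds sum to at most $w(\tau)+|Se_i(\tau)|$. Projection onto $[0,B]$ cannot increase the error. Let $\tilde F_i$ be the set of $\tau$ for which the Bernstein bound fails. If no $\tau_s$ lies in $N_s$, then $F_{j,i}\subseteq\tilde F_i$.

If $b\le K$, Fubini's theorem gives $\mathbb E\,P^{\pi_0}(\tilde F_i)\le2e^{-\iota}=2A^{-m}\eta^2$. By Markov's inequality, $P^{\pi_0}(\tilde F_i)\le A^{-m}\eta$ except with probability $2\eta$. By (1), this gives $P^\pi(\tilde F_i)\le\eta$ for all policies at once.

If $b>K$, the Bernstein event depends on $\tau$ only through $g'\in\mathcal N$. So $\tilde F_i$ is empty except with probability $2|\mathcal N|e^{-\iota}\le2\eta$.

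Level $j$ is therefore good except with conditional probability $nB\eta+2n\eta\le2(nB)^{-3}$. There are at most $nB$ levels, so all are good with probability at least $1-1/n$. The complementary event contributes at most $1$ to the expected regret.

From now on assume that all levels are good. Put $\varepsilon'=(L+1)\varepsilon+1/n$. By (2), at every level reached and for every policy,
$$|\hat J(\pi)-J_i(\pi)|\le E^\pi|\hat y-y_i|\le E^\pi w+\varepsilon'.\tag{7}$$

**Step 3: Surviving policies are nearly optimal.** Suppose task $i$ passes level $j$, so that $E^\pi w\le u_j$ on $\Pi_j$. Let $\pi^\circ$ maximize $J_i$ on $\Pi_j$.

If $\pi^\circ$ is eliminated, (7) shows that a maximizer of $\hat J$ has value at least $J_i(\pi^\circ)-2\varepsilon'$. So the best surviving value falls by at most $2\varepsilon'$ per level. Also by (7), every $\pi\in\Pi_{j+1}$ has $J_i(\pi)\ge J_i(\pi^\circ)-4u_j-2\varepsilon'$.

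Let $n_j$ be the final size of $\mathcal D_j$. Since $u_{j-1}=2u_j$, $u_0\ge1$ and $u_{\bar j}\le1/n$,
$$\mathrm{Reg}_n\le\sum_jn_j\min\{1,8u_j\}+2(\bar j+1)n\varepsilon'+4.\tag{8}$$

**Step 4: Counting the tasks in each level.** Every $\pi\in\Pi_j$ satisfies $E^\pi U^{(j)}\le Z_j$, where $Z_j=B$ in the constant version and $Z_j=3+4u_j$ in the adaptive version. For the latter, the case $j=0$ is immediate. For $j\ge1$, use $E^\pi y_i=1$ and (7) at level $j-1$ to get
$$E^\pi U^{(j)}\le1+(1+u_{j-1}+1/n)+u_{j-1}.$$

A task enters $\mathcal D_j$ only if $E^\pi\sigma>u_j/(8\sqrt\iota)$. Theorem 3.3(3) and the inequality $1/\log(1+x)\le1+1/x$ give
$$n_j\le\Gamma\Big(1+\frac{512\,\iota(L+1)Z_j}{u_j^2}\Big).$$

Let $B_*=B$ in the constant version and $B_*=1$ in the adaptive version. In both, $Z_j\min\{1,u_j\}\le7B_*u_j$. For any $x>0$, separate the levels with $u_j\le x$ and sum a geometric series over the others:
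$$\sum_jn_j\min\{1,8u_j\}\le8xn+(\bar j+1)\Gamma+CB_*\iota L\Gamma/x.$$
The left side is at most $n$, so the middle term may be replaced by $\sqrt{n(\bar j+1)\Gamma}$. Optimize over $x$, and use $L,\bar j\le C\Lambda$, $\Gamma\le CK\Lambda^2$ and $\iota\le C\min(b,K)\Lambda^2$. The sum is then at most $C\Lambda^3\sqrt{B_*nK\min(b,K)}$. Substituting in (8) proves both claims. ∎

## C Proof of Theorem 4.2

For part (b), let $q$ be the smallest power of two such that
$$q^{2\alpha+d+1}\min(b,q^d)\ge n.\tag{9}$$
Then the left side of (9) is at most $Cn$, and $F\asymp nq^{-\alpha}$. Also $q\le2n^{1/4}$, so $n/q\ge4$. Divide time into $q$ equal windows, each containing between $2$ and $2n/q$ tasks. Divide $\Theta$ into $q^d$ equal cubes. For solved sources, use the same definitions with $b=1$.

### C.1 Upper Bounds

For (a), apply Theorem 4.1(b) with $\nu$ uniform, $B=K$, and $\mathcal V$ the constant paths.

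For (b), restart the constant version in each window, defining $\mathcal H$ with the number $N$ of tasks in that window. Let $\mathcal V$ consist of the paths that are polynomials in $(\theta,t)$ of degree less than $\alpha$ on each cube. Its dimension is at most $Cq^d$.

The piecewise Taylor remainder $r$ of $p$ is bounded by $Cq^{-\alpha}$, and it is $Cq^{1-\alpha}$-Lipschitz in $t$. Therefore
$$\varepsilon^2\le\|r\|^2\le Cq^{-2\alpha}+CN^2(q^{1-\alpha}/n)^2\le Cq^{-2\alpha}.$$
Summing Theorem 4.1(a) over the windows gives
$$\mathbb E\,\mathrm{Reg}_n\le C\log^3n\,\Big(\sqrt{nq^{d+1}\min(b,q^d)}+nq^{-\alpha}\Big)\le Cnq^{-\alpha}\log^3n.$$

With solved sources, play a policy that maximizes the value computed from a possibly signed estimate $\hat p_i$. This loses at most $2\|\hat p_i-p_i\|_{L^1(\nu)}$. In case (a), empirical frequencies have expected error at most $\sqrt{K/(i-1)}$ for $i\ge2$, which gives the claim.

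In case (b), put $N_i=\min\{i-1,\lceil n/q\rceil\}$. Once $N_i$ exceeds a constant, local polynomial regression on an equispaced grid [25, Section 1.6] gives weights $\gamma_1,\dots,\gamma_{N_i}$ with $|\gamma_s|\le C/N_i$ and $\sum_s\gamma_sf(s)=f(0)$ for all polynomials $f$ of degree less than $\alpha$. Let $\mathcal K$ be the kernel of the orthogonal projection onto piecewise polynomials in $\theta$ of that degree, and set
$$\hat p_i=\sum_s\gamma_s\mathcal K(\cdot,\theta_{i-s}).$$
Its $L^2$ bias is at most $Cq^{-\alpha}$ by Taylor's theorem, and its integrated variance is at most $Cq^d/N_i$. Summing over $i$ gives regret at most $C(nq^{-\alpha}+\sqrt{nq^{d+1}})\le Cnq^{-\alpha}$.

### C.2 Lower Bounds

**The task family.** Suppose $\Theta$ is divided into $D$ cells of equal mass, with $D$ a power of two. Let $k$ be the largest power of two not exceeding $\min\{D,m\lfloor\log_2A\rfloor\}$. Then $k$ divides $D$ and $k\ge\min(b,D)/4$. Arrange the cells in groups of size $k$.

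Let $\chi:\Theta\to\{\pm1\}$ and $\psi:\Theta\to[-1,1]$ have mean zero on each cell. Suppose that $\chi\psi$ has mean $c_0>0$ on each cell.

In task $\theta$, the first observation is the group containing its cell $c(\theta)$. The state then records the actions taken. The $m$ actions encode a sign $a_c$ for each cell $c$ of the group, through a fixed surjection onto $\{\pm1\}^k$. The only reward comes at the end and equals $\mathbf 1\{a_{c(\theta)}=\chi(\theta)\}$. This is a deterministic MDP.

**The distributions.** Let the time windows contain at most $N$ tasks each. Take an independent uniform sign $\omega_{l,c}$ for each window $l$ and cell $c$. For task $i$ in window $l$, put
$$p_i(\theta)=1+\kappa_i\,\omega_{l,c(\theta)}\psi(\theta),\qquad0\le\kappa_i\le\kappa\le\tfrac12.$$
Every group has probability $k/D$, whatever $\omega$ is. Given the group and the chosen signs, the reward is Bernoulli with mean
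$$\frac12+\frac{c_0\kappa_i}{2k}\sum_{c\text{ in the group}}a_c\,\omega_{l,c}\in\Big[\frac14,\frac34\Big].$$
Once the agent's random seed is fixed, its policy for task $i$ assigns a sign $a_{i,c}$ to every cell. Its regret on that task is $(c_0\kappa_i/D)\sum_c\mathbf 1\{a_{i,c}\ne\omega_{l,c}\}$.

**Testing one sign.** Flipping $\omega_{l,c}$ changes the reward mean by at most $\kappa/k$, and only in one group and one window. By the chain rule, the Kullback–Leibler divergence between the two laws of the entire interaction is at most
$$N\cdot\frac kD\cdot\frac{6\kappa^2}{k^2}=\frac{6N\kappa^2}{Dk}.\tag{10}$$
With solved sources, use $k=1$. The divergence is then at most that between the laws of the task sequences, which is at most $8N\kappa^2/D$ by the $\chi^2$ bound.

Whenever the relevant divergence is at most $1/2$, Pinsker's inequality bounds the total variation distance by $1/2$. Each $a_{i,c}$ is then wrong with probability at least $1/4$, averaged over $\omega$. Hence, for some $\omega$,
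$$\mathbb E\,\mathrm{Reg}_n\ge\frac{c_0}4\sum_i\kappa_i.\tag{11}$$

**Part (a).** Let $D$ be the largest power of two not exceeding $K/2$. Use $2D$ tasks, two in each cell, and give any remaining tasks probability zero. Take $\psi=\chi$, a single window, and $\kappa_i=\kappa=\frac14\min\{1,\sqrt{Dk/n}\}$. The divergences are at most $1/2$, and (11) gives the claim.

**Part (b).** Use the $D=q^d$ cubes and the $q$ windows fixed above. On each cube, let $\chi$ be the sign of the first coordinate relative to the centre. Let $\psi$ be a rescaled copy of a fixed nonzero smooth function that is supported in the interior of the cube, is odd in that coordinate, and satisfies $\chi\psi\ge0$.

Let $\zeta$ be a smooth function with values in $[0,1]$, supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. In window $l$, set
$$\kappa_i=\kappa\,\zeta(qi/n-l+1),\qquad\kappa=c_1q^{-\alpha}.$$
For $c_1$ small enough, depending only on $\alpha$ and $d$, these densities come from an $\alpha$-smooth function with constant $2$. By (9), the divergence (10) is at most $48c_1^2$. Its analogue for solved sources is at most $16c_1^2$. Both are at most $1/2$ for small $c_1$.

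Since $n/q\ge4$, we have $\sum_i\kappa_i\ge\kappa n/4$. Thus (11) gives regret at least $cnq^{-\alpha}\asymp F$. The choice $k=1$ in both parts proves the lower bounds in (c). ∎

## D Proof of Theorem 4.3

We use the following form of Borell's lemma [4]. There are universal $c,C>0$ such that every real random variable $X$ with a log-concave law satisfies $\Pr(|X|>t\,\mathbb E|X|)\le Ce^{-ct}$ for all $t\ge0$.

Condition on the history before task $i$. Relative to the hyperprior, the posterior of $p$ has density proportional to $\prod_{s<i}Sp_s(\tau_s)$. This is a product of nonnegative linear functions of $p$, so the posterior is log-concave. The law of each linear functional $y_i(\tau)$ is then log-concave too.

Let $\bar y(\tau)$ be its posterior mean, and put $a(\tau)=\mathbb E|y_i(\tau)-\bar y(\tau)|\le2\bar y(\tau)$. Integrating Borell's bound gives
$$\mathbb E\big(|y_i(\tau)-\bar y(\tau)|-t\,a(\tau)\big)_+\le Ce^{-ct}a(\tau).$$

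Let $\pi_p$ be the optimal policy for $p_i$, with ties broken as the agent breaks them. Given the history, $\pi_i$ has the same law as $\pi_p$ and is independent of $p$. By (1), the conditional expected regret of task $i$ is therefore
$$\mathbb E\,E^{\pi_p}[G(y_i-\bar y)]\le t\,\mathbb E\,E^{\pi_i}a+CA^me^{-ct}E^{\pi_0}a.$$
Since $E^{\pi_0}a\le2$, the choice $t=(m\log A+\log n)/c$ makes the last term at most $2C/n$.

For fixed $\pi$, the quantity $E^\pi a$ is the expected $L^1$ distance between the trajectory law under $p_i$ and its posterior average. By Pinsker's and Jensen's inequalities, $\mathbb E\,E^{\pi_i}a\le\sqrt{2I_i}$, where $I_i$ is the mutual information between $p$ and $\tau_i$ given $\pi_i$ and the current history.

By the chain rule, $\sum_i\mathbb EI_i$ is the mutual information between $p$ and the whole interaction. The interaction depends on $p$ only through $\theta_1,\dots,\theta_n$, so this is at most $I(p;\theta_1,\dots,\theta_n)$. Summing over $i$ and applying Cauchy–Schwarz completes the proof. ∎
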